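# Reaching Attractors without Weight Transport: An Exact Threshold and a Liquid Phase in Random Asymmetric Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary recurrent network with random asymmetric couplings can have many fixed points and still fail to reach any of them. Replica calculations and simulations suggest that the reachable fixed points are tied to rare dense clusters. They also suggest a "liquid" phase, in which algorithms find fixed points while the network stays chaotic. We prove precise forms of both predictions.

We first determine the exact self-coupling $\kappa_\star$ needed to reach a fixed point when each neuron can only read its incoming synapses. It is the value of a scalar Brownian problem. Above $\kappa_\star$, $O(\log N)$ reads per neuron suffice. Below it, every procedure with $o(N/\log N)$ reads per neuron leaves a positive fraction of neurons unstable, whatever its computational power. A single multiplication by the transposed synaptic matrix strictly lowers the threshold, which establishes the liquid phase.

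We then show that every fixed point reachable without the transpose has a linear pseudogap in its stability margins, and lies next to a connected cluster of asymptotically maximal local entropy. Finally, above an absolute constant self-coupling, the plain neural dynamics converges from every state and under every update order.

## 1 Introduction

### 1.1 Motivation

Scardecchia [1] proposes to train an asymmetric recurrent network by letting it relax to a fixed point and then reinforcing that state. This raises a prior question: which fixed points can such a network reach?

For Gaussian couplings and self-coupling $J_D$, the answer suggested in [1] has three regimes. Below $J_D\approx0.1$, fixed points appear inaccessible. Above this value dense clusters emerge, and a biased form of Belief Propagation finds them, while the neural dynamics remains chaotic. Beyond a second threshold, observed to grow with the network size, the dynamics converges too. This picture has been developed in [2–4], but to our knowledge the gap between algorithms and dynamics has not been proved. Neither has the link between accessibility and dense clusters.

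Our starting point is a biological constraint that [1] discusses for learning rules: the absence of weight transport. A neuron senses activity through its incoming synapses, whereas Belief Propagation also sends information backwards through them. We show that this distinction creates a phase boundary already in the search for fixed points, and we characterize that boundary exactly.

### 1.2 Structure of the Paper

- Section 2 reviews earlier work and identifies the ideas we borrow.
- Section 3 defines the model and states the four theorems.
- Section 4 controls sparse perturbations and proves convergence at strong self-coupling.
- Section 5 derives the threshold without weight transport.
- Section 6 establishes the pseudogap, the liquid phase and the dense clusters.

## 2 Background and Related Work

### 2.1 Attractors and Chaos in Asymmetric Networks

Mean-field theory predicts chaos in asymmetric random networks [5], and long chaotic transients when the units are self-coupled [6]. For the present model, the review [3] names the intermediate regime the liquid phase and places its upper end near $0.8$. For a dendritic variant, [4] predicts a finite convergence threshold by dynamical mean-field theory. These results are not rigorous. Classical convergence proofs for asymmetric networks use diagonal dominance [7], which here would require a self-coupling of order $\sqrt N$.

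### 2.2 Dense Clusters and Marginal Stability

The idea that accessible solutions lie in subdominant dense clusters comes from [8]. For the binary perceptron at low density, Abbe, Li and Sly [9] constructed an algorithm that finds a well-connected cluster. Our result goes in the converse direction: it applies to the output of every procedure in a large class. Pseudogaps are familiar from the theory of marginal stability [10]. The correlation step in Section 6.2 and the multiscale correction in Section 4.3 adapt ideas of Kim and Roche [11].

### 2.3 Algorithmic Thresholds and Access to the Transpose

Our algorithm is an incremental message-passing scheme in the sense of [12, 13]. Stochastic control problems describe the thresholds of Lipschitz algorithms [14] and online algorithms [15] for perceptron models. The closest query model is that of [16], which studies forward and transposed products for the binary perceptron and shows that an exact solver must alternate them. One-sided matrix access is also studied in numerical linear algebra [17].

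Here each neuron chooses the sign of its own constraint, and forward access alone has a nontrivial threshold. We also allow each row to be read along its own adaptively chosen vectors. This is needed to cover asynchronous dynamics.

We use Gaussian conditioning as in [18], and uniform row sampling in the spirit of [19]. The dyadic decomposition in Section 4.2 is the one used for random tournaments in [20].

## 3 Phase Diagram of a Random RNN

### 3.1 Model Definition

Let $J$ be an $N\times N$ matrix with zero diagonal and independent $\mathcal N(0,1/N)$ entries elsewhere. We write $\kappa\ge0$ for the self-coupling $J_D$. The fields and margins of a state $s\in\{\pm1\}^N$ are

$$h(s)=Js,\qquad m_i(s)=\kappa+s_ih_i(s).$$

Neuron $i$ is *unstable* if $m_i(s)<0$. A *fixed point* is a state with no unstable neuron. A *cluster* is a connected component of the set of fixed points under single flips. The *plain dynamics* flips a neuron whenever it is updated and found unstable.

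We write $|v|=\|v\|_2/\sqrt N$, and $\bar\Phi=1-\Phi$ for the tail of the standard Gaussian density $\phi$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

**Forward procedures.** A *read* selects a neuron $i$ and a vector $v\in\mathbb R^N$, and returns $(Jv)_i$. A *forward procedure with budget $T$* accesses $J$ only through reads, at most $T$ per neuron. Its choices and output may be arbitrary measurable functions of earlier answers and private randomness.

This includes the plain dynamics from a start independent of $J$. With synchronous, cyclic or uniformly random updates, $T$ sweeps use a budget $O(T+\log N)$ w.h.p. It also includes variants with noise, delays, memory or annealing.

**The Brownian problem.** Let $B$ be a standard Brownian motion with respect to a filtration $(\mathcal F_t)_{0\le t\le1}$, and let $X$ be a $\pm1$-valued random variable. Set $M_t=\mathbb E[X\mid\mathcal F_t]$. The pair $(X,B)$ is *admissible* if

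$$\mathbb E M_t^2\ge t\qquad\text{for all }t\in[0,1].\tag{1}$$

Define

$$\kappa_\star=\inf\{\kappa\ge0:\ XB_1\ge-\kappa\text{ a.s. for some admissible pair}\}.$$

Here $X$ represents a neuron and $B_1$ its final field. Condition (1) says that revealing a fraction $t$ of the field requires committing to a fraction $t$ of the state.

### 3.2 Main Results

Apart from matrix products, our algorithms use polynomially many arithmetic operations and draws from fixed sampling rules independent of $N$.

**Theorem 1 (exact threshold).** *We have $1/4<\kappa_\star\le3/2$.*

*(a) If $\kappa<\kappa_\star$, there is $\varepsilon>0$ such that the output of every forward procedure with budget $o(N/\log N)$ has at least $\varepsilon N$ unstable neurons w.h.p.*

*(b) If $\kappa>\kappa_\star$, a forward procedure using $\log_2N+O(1)$ products with $J$ finds a fixed point w.h.p.*

The budget in (a) cannot be raised to $N$, since $N$ reads per neuron reveal the whole matrix.

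**Theorem 2 (liquid phase).** *There is $\gamma_0>0$ such that, for every $\kappa>\kappa_\star-\gamma_0$, an algorithm using $O(\log N)$ products with $J$ and one product with $J^\top$ finds a fixed point w.h.p.*

Thus, for $\kappa_\star-\gamma_0<\kappa<\kappa_\star$, fixed points are easy to compute. Yet the plain dynamics has $\varepsilon N$ unstable neurons at the end of each of its first $o(N/\log N)$ sweeps. To see this, apply Theorem 1(a) to the procedure that checks the state after every sweep and outputs the best one.

**Theorem 3 (accessibility implies density).** *There is an absolute constant $A$, and for every sufficiently small $p>0$ a number $\gamma=\gamma(p)>0$, with the following property. Fix $\kappa\ge1/4$, $\delta>0$, a sufficiently small $\rho>0$ (depending on $\gamma$), and a sequence $\varepsilon_N\to0$. Let $s$ be the output of a forward procedure with budget $o(N/\log N)$. Then w.h.p. either $s$ has more than $\varepsilon_NN$ unstable neurons, or all of the following hold.*

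*(a) At most $A\delta^2N$ neurons have margin below $\delta$.*

*(b) Within $2pN$ flips of $s$ there is a fixed point $z$ whose margins are all at least $\gamma$.*

*(c) The cluster of $z$ contains at least $\exp\{(1-o_\rho(1))N\rho\log(1/\rho)\}$ fixed points within $\rho N$ flips of $z$, where $o_\rho(1)\to0$ as $\rho\to0$.*

The whole ball in (c) has at most $\exp\{N\rho\log(e/\rho)\}$ states, so this local entropy is asymptotically maximal.

These accessible states are also rare. Conditionally on a given state being a fixed point, its margins are independent with positive density at zero. For small $\delta$, the expected number of fixed points satisfying (a) is therefore exponentially smaller than the expected number of all fixed points.

**Theorem 4 (size-independent convergence).** *W.h.p. the following holds for every $\kappa>128$. From any initial state, any sequence of moves that each flip a set of currently unstable neurons makes at most $3N/(\kappa-128)$ flips in total.*

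The convergence threshold reported in [1] therefore stays bounded as $N\to\infty$. In this regime the maximal number of remaining flips is a Lyapunov function, although the couplings have no symmetry.

## 4 Convergence without Symmetry

We first isolate one property of $J$. The remaining arguments in this section are deterministic.

### 4.1 Sparse Perturbations

Put $\omega(x)=4\sqrt{x\log(e/x)}$ for $0<x\le1$, and $\omega(x)=4/x$ for $x>1$. On $(0,1]$ this function increases, and

$$\sum_{j\ge0}\omega(2^{-j}x)\le\omega(x)\sum_{j\ge0}2^{-j/2}\sqrt{1+j\log2}\le6\,\omega(x).\tag{2}$$

**Lemma 5.** *W.h.p., $\|J\|\le3$ and, for all $n\ge1$ and all $a,a'\in\{0,\pm1\}^N$ with at most $n$ nonzero entries each,*

$$|\langle a,Ja'\rangle|\le n\,\omega(n/N).\tag{3}$$

*Proof.* The norm bound is standard. For $n\le N$ there are at most $(eN/n)^{4n}$ pairs $(a,a')$. Each inner product is a centered Gaussian of variance at most $n^2/N$, so it violates (3) with probability at most $2(eN/n)^{-8n}$. The union bound sums to $o(1)$. The case $n>N$ follows from $n=N$. ∎

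We assume this event in Sections 4.2, 4.3 and 6.3.

### 4.2 Bounding the Number of Flips

Consider a path $s^0,\dots,s^n$ in which step $k$ flips neuron $i_k$ to the new value $\sigma_k$. Call a set $K$ of steps *regular* if, for each neuron, its flips in $K$ are consecutive among its flips along the path. Their signs then alternate.

**Lemma 6.** *For every path and every regular $K$,*

$$\Big|\sum_{k\in K}\sigma_k\big(h_{i_k}(s^{k-1})-h_{i_k}(s^0)\big)\Big|\le64n.$$

*If $n\le N$, the bound improves to $12n\,\omega(n/N)$.*

*Proof.* The sum equals $2\sum_{k\in K}\sum_{l<k}\sigma_kJ_{i_ki_l}\sigma_l$. Each pair $l<k$ lies in opposite halves of a unique dyadic time interval. For each half-length $b=2^j<n$, at most $n/b$ such intervals contribute.

By alternation, the signed flips in one half add up to a vector in $\{0,\pm1\}^N$ with at most $b$ nonzero entries. The same holds after restriction to $K$. By (3), the total is at most $2n\sum_{2^j<n}\omega(2^j/N)$ in absolute value.

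By (2), the last sum is at most $6\omega(n/N)$ if $n\le N$. In general it is at most $24+8$. ∎

*Proof of Theorem 4.* Order simultaneous flips arbitrarily, obtaining a path of length $n$. Let $s^{t(k)}$ be the state at the start of the move containing step $k$. Instability gives $\sigma_kh_{i_k}(s^{t(k)})>\kappa$. Write

$$h(s^{t(k)})=h(s^0)+\big[h(s^{k-1})-h(s^0)\big]-\big[h(s^{k-1})-h(s^{t(k)})\big].$$

Take coordinate $i_k$, multiply by $\sigma_k$, and sum over $k$. By alternation, the first term contributes at most $\|h(s^0)\|_1\le3N$. The second contributes at most $64n$ by Lemma 6. So does the third, by applying the lemma to each move separately. Hence $\kappa n\le3N+128n$. ∎

### 4.3 Removing the Last Unstable Neurons

**Lemma 7.** *Let $\kappa'\ge0$ and $0<\beta\le1$. Suppose that $s$ has at most $\beta N$ unstable neurons at self-coupling $\kappa'$. Using at most $\log_2N+1$ products with $J$ and $2\beta N$ flips, one can reach a fixed point for self-coupling $\kappa'+24\,\omega(\beta)$.*

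*Proof.* Set $n_j=2^{-j}\beta N$, $\kappa_0=\kappa'$ and $\kappa_{j+1}=\kappa_j+4\omega(n_j/N)$. In round $j$, simultaneously flip all neurons that are unstable at $\kappa_j$. We show inductively that there are at most $n_j$ of them.

Suppose $n_j\ge1$ and the round takes $x$ to $x'$. Then $x'_ih_i(x)\ge-\kappa_j$ for every $i$. A neuron that is unstable in $x'$ at $\kappa_{j+1}$ must therefore satisfy

$$-x'_i\,(J(x'-x))_i>4\omega(n_j/N).$$

If more than $n_j/2$ neurons did so, we could choose a set of them with size in $(n_j/2,n_j]$. Summing over this set would give more than $2n_j\omega(n_j/N)$, contradicting (3).

The process ends when $n_j<1$, and (2) bounds the total increase of the self-coupling. ∎

## 5 The Threshold without Weight Transport

We show that the knowledge acquired by a forward procedure can be organized into a short chain of subspaces. This chain becomes the filtration in (1). We then turn any admissible pair back into a procedure.

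It is convenient to use $G=J+\operatorname{diag}(\zeta)$, with fresh independent $\zeta_i\sim\mathcal N(0,1/N)$. Its entries are i.i.d., and w.h.p. $\|G\|\le3$ and $\|G-J\|=o(1)$. A read of $J$ by neuron $i$ is a read of $G$ along the same vector with coordinate $i$ erased. Conversely, a procedure can simulate reads of $G$ by drawing $\zeta$ itself.

Gaussian conditioning gives the following fact. Given all earlier reads, the unread components of the rows of $G$ remain independent centered Gaussians, with variance $1/N$ in each unread direction.

### 5.1 From Reads to a Chain of Subspaces

For orthonormal vectors $e_1,\dots,e_d$, let $W_k=\operatorname{span}(e_1,\dots,e_k)$ and $W_0=\{0\}$. Define

$$\mathcal D_R=\sup\left|\frac1N\sum_{j}e^{\mathrm i(a+Gb)_j}\Big(e^{\mathrm i(Gc)_j}-e^{-|c|^2/2}\Big)\right|.\tag{4}$$

The supremum runs over $0\le k<d$ and

$$a\in W_{k+1},\qquad b\in W_k,\qquad c\in W_d\cap W_k^\perp,\qquad |a|,|b|,|c|\le R.$$

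A small value of $\mathcal D_R$ means that later directions produce Gaussian fields that are empirically independent of earlier states and fields.

**Proposition 8.** *Let a forward procedure with budget $T=o(N/\log N)$ output a vector $y\in\mathbb R^N$. On an enlarged probability space there are orthonormal $e_1,\dots,e_d$ such that $y\in W_d$ w.h.p., and $\mathcal D_R\to0$ in probability for every fixed $R$.*

We use the matrix Freedman inequality [21, Theorem 1.2]. Let $(Y_l)$ be a symmetric $N\times N$ matrix martingale, starting at zero, with increments of norm at most one and predictable quadratic variation $(Q_l)$. Then

$$\mathbb P\big(\exists l:\lambda_{\max}(Y_l)\ge t,\ \|Q_l\|\le v\big)\le N\exp\Big(-\frac{t^2/2}{v+t/3}\Big).$$

*Proof.* By orthogonalizing and adding reads, assume that each neuron reads exactly $T\ge1$ orthonormal vectors. At step $l\le NT$, neuron $i_l$ reads the unit vector $u_l$. The answer $g_l$ is $\mathcal N(0,1/N)$ and independent of the past.

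**Step 1: sampling the reads.** After each step, toss an independent coin $\chi_l$ with success probability $\alpha=\sqrt{\log N/(NT)}$. Let $\Pi_l$ project onto the span of the $u_k$ with $k<l$ and $\chi_k=1$. Put $w_l=(I-\Pi_l)u_l$. Both $\Pi_l$ and $w_l$ are known before step $l$.

The nonzero $w_l$ with $\chi_l=1$ are orthogonal. Normalize them to obtain $e_1,e_2,\dots$. At the end of step $NT$, append the normalized residual of $y$ if it is nonzero, and complete to a basis. With $d=\lceil2\alpha NT\rceil+1=o(N)$, we have $y\in W_d$ w.h.p.

Orthogonality gives $\sum_l\chi_lw_lw_l^\top\preceq I$. Let $\Lambda=4\log N$, and consider the first time at which $\|\alpha\sum_{k\le l}w_kw_k^\top\|\ge\Lambda$. At that time the martingale $\sum_{k\le l}(\alpha-\chi_k)w_kw_k^\top$ has an eigenvalue at least $\Lambda-1$, and its quadratic variation has norm at most $\Lambda+1$. Freedman's inequality bounds the probability that such a time exists by $O(N^{-1/2})$. Hence w.h.p.

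$$\sum_lw_lw_l^\top\preceq\eta NI,\qquad\eta=\frac{4\log N}{\alpha N}\to0.\tag{5}$$

**Step 2: approximating the fields.** Continue reading until every row has read an orthonormal basis. For these additional steps set $\Pi_l=I$ and $w_l=0$. Define

$$Y_j(v)=\sum_{l:\,i_l=j}g_l\langle u_l,\Pi_lv\rangle,\qquad V_j(v)=\frac1N\sum_{l:\,i_l=j}\langle u_l,\Pi_lv\rangle^2.$$

Then $(Gv)_j-Y_j(v)=\sum_{l:i_l=j}g_l\langle w_l,v\rangle$.

Fix $v$ with $|v|=1$ and $\sigma\in\{\pm1\}^N$. The sum $\sum_lg_l\sigma_{i_l}\langle w_l,v\rangle$ is a martingale with conditionally Gaussian increments. On (5), its total variance is at most $\eta N$. The probability that (5) holds and the sum exceeds $3\sqrt\eta N$ is therefore at most $e^{-9N/2}$.

Take a union bound over $\sigma$ and over a $1/2$-net of the sphere of size $5^N$. This gives the first inequality below, w.h.p. for all $v$:

$$\frac1N\sum_j|(Gv)_j-Y_j(v)|\le6\sqrt\eta\,|v|,\qquad\frac1N\sum_j\big(\sqrt{V_j(v)}-|v|\big)^2\le\eta|v|^2.\tag{6}$$

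The second follows from (5) and the triangle inequality, since $N^{-1}\sum_{l:i_l=j}\langle u_l,v\rangle^2=|v|^2$.

**Step 3: concentration.** Fix $k$ and deterministic coordinates of $a,b,c$ in the basis $(e_j)$. For $v\in\{b,b+c\}$, the vector $\Pi_lv$ is then known before step $l$. Using partial sums up to step $l$, set

$$Z_j^v(l)=\exp\big(\mathrm iY_j(v;l)+\tfrac12V_j(v;l)\big).$$

Freeze this process just before $V_j$ would exceed $4R^2$. It is a martingale bounded by $e^{2R^2}$. By (6), only $O(\eta N)$ rows are frozen, and the final values satisfy

$$\frac1N\sum_j\big|Z_j^v-e^{\mathrm i(Gv)_j+|v|^2/2}\big|=O_R(\sqrt\eta).\tag{7}$$

Let $\tau$ be the step at whose end $e_{k+1}$ is determined. Then $a$ is known at time $\tau$. Moreover $\Pi_lc=0$ for $l\le\tau$, so $Z_j^{b+c}(\tau)=Z_j^b(\tau)$.

For $l\ge\tau$, let $f_j(l)$ be the real or imaginary part of $e^{\mathrm ia_j}(Z_j^v(l)-Z_j^v(\tau))$. These are martingales bounded by $\Gamma=2e^{2R^2}$. Only one of them moves at each step, and its index is known in advance. Thus $\prod_j(1+tf_j(l))$ is a positive martingale of mean one for $|t|\le1/(2\Gamma)$.

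Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the final values obey $\mathbb E\exp(t\sum_jf_j)\le e^{t^2\Gamma^2N}$. Apply Chernoff's bound for both choices of $v$ and subtract. For every $\epsilon>0$,

$$\Big|\frac1N\sum_je^{\mathrm ia_j}\big(Z_j^{b+c}-Z_j^b\big)\Big|\le\epsilon$$

except with exponentially small probability.

Because $d=o(N)$, this holds simultaneously for all $k$ and over $\epsilon$-nets of the coordinates. Substitute (7) and use $|b+c|^2=|b|^2+|c|^2$. The expression in (4) is then $O_R(\epsilon+\sqrt\eta)$ on the nets. It is Lipschitz in $(a,b,c)$ when $\|G\|\le3$, which completes the proof. ∎

Taking $k=0$ and $a=b=0$ gives a useful consequence:

$$\text{if }|y|\le1,\text{ the empirical law of }Jy\text{ is asymptotically }\mathcal N(0,|y|^2).\tag{8}$$

### 5.2 The Thermodynamic Limit

**Proposition 9.** *Consider a deterministic sequence of matrices, chains and states $s\in W_d\cap\{\pm1\}^N$, with $N\to\infty$, $\|G\|\le3$, and $\mathcal D_R\to0$ for every $R$. Every limit point of the empirical law of $(s_j,(Gs)_j)$ is the law of $(X,B_1)$ for an admissible pair.*

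*Proof.* Let $P_k$ project onto $W_k$. For rational $q\in(0,1]$, let $k(q)$ be the first index with $|P_ks|^2\ge q$. Put

$$y^q=P_{k(q)}s,\qquad b^q=P_{k(q)-1}s.$$

Pass to a subsequence along which $|b^q|^2\to v_q\le q$ and $|y^q|^2\to r_q\ge q$ for all $q$. By tightness, we may also assume that the joint empirical law of $(s,Gs,(y^q,Gb^q)_q)$ converges to that of some $(X,H,(Y_q,H_q)_q)$.

We have $\langle s,y^q\rangle/N=|y^q|^2$. Uniform integrability and Fatou's lemma give $\mathbb E[XY_q]=r_q$ and $\mathbb EY_q^2\le r_q$. By Cauchy–Schwarz,

$$\mathbb E\big[\mathbb E[X\mid Y_q]^2\big]\ge r_q\ge q.\tag{9}$$

Apply (4) with $k=0$ to linear combinations of $s$ and the $b^q$. It shows that $((H_q)_q,H)$ has the law of a Brownian motion observed at the times $(v_q)_q$ and $1$.

Next apply (4) with $k=k(q)-1$. Take $a$ in the span of the $y^{q'}$ with $q'\le q$, and $b$ in the span of the corresponding $b^{q'}$. Take $c$ in the span of $s-b^q$ and the $b^{q'}-b^q$ with $q'>q$. This shows that $H-H_q$ and $(H_{q'}-H_q)_{q'>q}$ are jointly independent of $(Y_{q'},H_{q'})_{q'\le q}$.

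Fill in the unobserved times with conditionally independent Brownian bridges. We obtain a Brownian motion $B$ with $B_{v_q}=H_q$ and $B_1=H$. Its increments after $v_q$ are independent of its past together with $(Y_{q'})_{q'\le q}$.

Since $v_q\le q$, it follows that $B$ is a Brownian motion for $\mathcal F_t=\sigma(B_u,\ u\le t;\ Y_q,\ q\le t)$. Letting $q\uparrow t$ in (9) gives (1). ∎

*Proof of Theorem 1(a).* Suppose that no $\varepsilon$ works. By Proposition 8, for each $n$ there is a realization of size $N\ge n$ with

$$\|G\|\le3,\qquad\|G-J\|\le1/n,\qquad\mathcal D_n\le1/n,$$

whose output lies in $W_d$ and has fewer than $N/n$ unstable neurons. Proposition 9 gives an admissible limit. The limit assigns zero mass to the open set $\{xh<-\kappa\}$, so $XB_1\ge-\kappa$ almost surely. This contradicts $\kappa<\kappa_\star$. ∎

### 5.3 Accessing the Fixed Points

*Proof of Theorem 1(b).* Choose $\kappa_1<\kappa$ and an admissible pair with $XB_1\ge-\kappa_1$. Fix an integer $K$, and add independent uniform signs $\epsilon_1,\dots,\epsilon_K$ to $\mathcal F_0$.

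We first construct $\mathcal F_{k/K}$-measurable variables $\Delta_k$ satisfying

$$\mathbb E[\Delta_j\Delta_k]=\mathbf 1_{j=k}/K,\qquad\mathbb E[X\Delta_k]=1/K.\tag{10}$$

Given the earlier ones, put $R_k=M_{k/K}-\sum_{j<k}\Delta_j$. It is orthogonal to $\Delta_j$ for $j<k$, and (1) gives

$$\mathbb E[XR_k]=\mathbb ER_k^2=\mathbb EM_{k/K}^2-\frac{k-1}K\ge\frac1K.$$

Thus $\lambda_k=1/(K\,\mathbb ER_k^2)\le1$, and

$$\Delta_k=\lambda_kR_k+\sqrt{(1-\lambda_k)/K}\;\epsilon_k$$

satisfies (10). Expanding the square shows that $\mathbb E(X-\sum_k\Delta_k)^2=0$.

Extend $B$ independently beyond time $1$, and let $\xi_k=B_{(k+1)/K}-B_{k/K}$. This variable is independent of $(\Delta_j)_{j\le k}$ and $(\xi_j)_{j<k}$.

The procedure has $K$ rounds. In round $k$:

1. Each neuron draws its entry of a vector $\boldsymbol\Delta_k$ from the conditional law of $\Delta_k$ given $(\Delta_j,\xi_j)_{j<k}$, evaluated on its own history.
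2. Gram–Schmidt turns $\boldsymbol\Delta_k$ into a unit vector $e_k$ orthogonal to the previous ones. If the residual vanishes, any such vector is used.
3. The network reads $\boldsymbol\xi_k=\sqrt{N/K}\,Ge_k$.

By Gaussian conditioning, the histories of the neurons are exactly i.i.d. copies of $(\Delta_k,\xi_k)_{k\le K}$. In particular, $s=\sum_k\boldsymbol\Delta_k$ lies in $\{\pm1\}^N$.

The law of large numbers and (10) give $|\boldsymbol\Delta_k-\sqrt{N/K}\,e_k|\to0$. Hence $|Js-\sum_k\boldsymbol\xi_k|\to0$. The empirical law of $(s,Js)$ therefore converges to that of $(X,B_{1+1/K}-B_{1/K})$. The second component differs from $B_1$ by $\sqrt{2/K}$ in $L^2$.

Choose $\kappa'\in(\kappa_1,\kappa)$ and $\beta$ with $24\omega(\beta)\le\kappa-\kappa'$. For large fixed $K$, w.h.p. at most $\beta N$ neurons are unstable at $\kappa'$. Lemma 7 finishes the proof. ∎

### 5.4 Locating the Threshold

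**Lower bound.** Suppose $XB_1\ge-\kappa$. Then $B_1>\kappa$ forces $X=1$, and $B_1<-\kappa$ forces $X=-1$. Given $\mathcal F_t$, both values of $X$ thus have probability at least $\bar\Phi(x)$, where $x=(|B_t|+\kappa)/\sqrt{1-t}$.

Pólya's inequality [22] states that $4\Phi(x)\bar\Phi(x)\ge e^{-2x^2/\pi}$. With $a=2/(\pi(1-t))$ and $c=1+2at$, it follows that

$$1-t\ge1-\mathbb EM_t^2\ge\mathbb E\,e^{-a(|B_t|+\kappa)^2}=\frac2{\sqrt c}\,e^{-a\kappa^2/c}\,\bar\Phi\big(2a\kappa\sqrt{t/c}\big).$$

At $t=3/4$ and $\kappa=1/4$, the three factors exceed $0.91$, $0.96$ and $0.30$. Their product exceeds $0.26$, while $1-t=0.25$. By continuity and monotonicity in $\kappa$, we get $\kappa_\star>1/4$.

**Upper bound.** Start with $X_0=1$, reverse $X_t$ whenever $X_tB_t$ hits $-\kappa$, and take $X=X_1$. Then $XB_1\ge-\kappa$.

The time of the $n$-th reversal has density $f_a(t)=at^{-3/2}\phi(a/\sqrt t)$, with $a=(2n-1)\kappa$. Take $\kappa=3/2$. The first density is at most $3^{3/2}\phi(\sqrt3)/\kappa^2<0.21$. The others increase on $[0,1]$ and sum to less than $0.001$ there. Therefore

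$$1-\mathbb EM_t^2\le\mathbb E(X_1-X_t)^2\le4\,\mathbb P(\text{a reversal in }(t,1])\le1-t.$$

This pair is admissible, which completes the proof of Theorem 1. ∎

## 6 Dense Clusters and the Liquid Phase

Condition (1) forces accessible states to have very few weakly stable neurons. We show that there are few enough for one transposed product to strengthen all of them. A state whose margins are all bounded away from zero then supports a dense cluster.

### 6.1 A Linear Pseudogap

**Lemma 10.** *There is an absolute constant $A_0$ such that every admissible pair with $XB_1\ge-\kappa$ satisfies*

$$F(\delta):=\mathbb P(\kappa+XB_1<\delta)\le A_0\delta^2\qquad\text{for all }\delta>0.$$

*Proof.* Let $\delta\le1$ and $t=1-\delta^2$, and let $\sigma\in\{\pm1\}$ be the sign of $M_t$. By (1),

$$\mathbb P(X\ne\sigma)=\tfrac12\mathbb E(1-|M_t|)\le\delta^2/2.$$

Put $Y=(\kappa+\sigma B_t)/\delta$ and $Z=\sigma(B_1-B_t)/\delta$. Then $Z$ is standard Gaussian and independent of $Y$, and

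$$|\mathbb P(Y+Z<x)-F(x\delta)|\le\delta^2/2\qquad\text{for all }x.$$

Since $F(0)=0$, independence yields, for positive integers $j_0$ and $j$,

$$\mathbb P(Y<j_0)\le\frac{\delta^2}{2\bar\Phi(j_0)},\qquad\mathbb P(Y<j+1)\le2F((j+1)\delta)+\delta^2.$$

Splitting the event $\{Y+Z<1\}$ according to the value of $Y$ gives

$$F(\delta)\le C(j_0)\,\delta^2+2\sum_{j\ge j_0}\bar\Phi(j-1)\,F((j+1)\delta).$$

We may take $C(j_0)\ge1$, so that this also holds for $\delta>1$.

Choose $j_0$ with $\sum_{j\ge j_0}(j+1)^2\bar\Phi(j-1)\le1/4$. For any $\delta_0>0$, the finite number $S=\sup_{\delta\ge\delta_0}F(\delta)/\delta^2$ satisfies $S\le C(j_0)+S/2$. Thus $A_0=2C(j_0)$ works. ∎

*Proof of Theorem 3(a).* Take $A=5A_0$. If the statement failed, we could select realizations as in the proof of Theorem 1(a). Their limit would be an admissible pair with $XB_1\ge-\kappa$ and $F(2\delta)\ge5A_0\delta^2$. This contradicts Lemma 10. ∎

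### 6.2 Opening a Gap with One Transposed Product

*Proof of Theorem 3(b).* Put

$$L=\log(1/p),\qquad r=\sqrt p\,L^{1/8}.$$

All smallness conditions on $p$ below are absolute.

Add one read per neuron so that $h(s)$ is known, and call the resulting budget $T$. Let $\mathcal H$ be the information held by the procedure. We work on the $\mathcal H$-measurable event that at most $\varepsilon_NN$ neurons are unstable and that (a) holds for $\delta=3r$ and $\delta=\sqrt pL$.

**Step 1: choosing the flips.** Let $S$ consist of the $\lceil9Ar^2N\rceil$ neurons with the smallest margins. Every other neuron has margin at least $3r$.

Let $U=\{j:|h_j(s)|\le1/8\}$. These neurons are stable in either state. By (8), $\#U\ge N/11$ w.h.p.

Let $P_i$ project onto the span of the vectors read by neuron $i$. With an independent copy $G''$ of $G$, define three matrices by their rows:

$$\mu_i=P_iG_i,\qquad\tilde\mu_i=P_iG''_i,\qquad\tilde G=G-\mu+\tilde\mu.$$

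The matrix $\mu$ is $\mathcal H$-measurable, with $\mathbb E\|\mu\|_F^2\le T$. The matrix $\tilde G$ has i.i.d. $\mathcal N(0,1/N)$ entries and is independent of $\mathcal H$.

Write $s_S$ for the vector $s$ with its coordinates outside $S$ erased. Set

$$v=s_S/\sqrt{\#S},\qquad w=\sqrt N\,\tilde G^\top v.$$

Computing $w$ takes one product with $J^\top$. Given $\mathcal H$, its entries are independent standard Gaussians.

Define $\theta$ by $\bar\Phi(\theta)=p$, and flip the set

$$D=\{j\in U:-s_jw_j>\theta\}.$$

The displacement is $\Delta=-2s_D$. Its conditional mean is $\bar\Delta=-2p\,s_U$. The remainder $\Delta^0=\Delta-\bar\Delta$ has conditionally independent centered entries of variance at most $4p(1-p)$.

**Step 2: the change in the fields.** We can write

$$\tilde G=vw^\top/\sqrt N+(I-vv^\top)G',$$

where $G'$ is a copy of $G$ independent of $(\mathcal H,w)$. The law of large numbers gives $\langle w,\Delta^0\rangle=2\phi(\theta)\,\#U+o(N)$ and $|\Delta^0|^2\le4p$ w.h.p.

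The matrices $\mu$ and $\tilde\mu$ contribute negligibly. First, $\mathbb E\|\mu\Delta^0\|_2^2\le4T$. Second, $\tilde\mu_i=P_i\tilde G_i$, so the decomposition above gives

$$\mathbb E\big[(\tilde\mu\Delta^0)_i^2\mid\mathcal H,w\big]\le\Big(\frac{|w|^2}{\#S}+\frac1N\Big)\|P_i\Delta^0\|_2^2.$$

Since $\mathbb E\|P_i\Delta^0\|_2^2\le4T$, the squared norm of $\tilde\mu\Delta^0$ is $O(T)=o(N)$ in probability.

The terms $vv^\top G'\Delta^0$ and $(G-J)\Delta^0$ also have norm $o(\sqrt N)$. Consequently

$$J\Delta=u\,s_S+g+J\bar\Delta+e,\qquad u=\frac{2\phi(\theta)\,\#U}{\sqrt{N\,\#S}},\tag{11}$$

where $|e|\to0$ in probability and $g=G'\Delta^0$. Given $(\mathcal H,w)$, the entries of $g$ are i.i.d. centered Gaussians of variance $|\Delta^0|^2\le4p$.

As $p\to0$ we have $\phi(\theta)\sim p\sqrt{2L}$. Thus $u$ is of order $\sqrt pL^{3/8}$, and $3r\le u\le1/32$ for small $p$. The push on the weakest neurons is much larger than the noise.

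**Step 3: counting the remaining weak neurons.** First consider the margins in $s+\Delta$ with only the term $u\,s_S$ of (11) included.

- Every previously stable neuron has margin at least $3r$.
- Every neuron of $D$ has margin at least $1/4-1/8-1/32\ge\sqrt pL$.
- At most $ApL^2N$ neurons have margin below $\sqrt pL$.

Now restore the other terms. A previously stable neuron can end with margin below $r$ only if $|e_i|>r/2$, or $|(J\bar\Delta)_i|>r/2$, or $|g_i|>r$. Outside the set in the last bullet, the third condition can be strengthened to $|g_i|>\sqrt pL/2$.

The vector $s_U$ is the output of a forward procedure, so (8) controls $J\bar\Delta$. Gaussian tail bounds and the law of large numbers show that the fraction of margins below $r$ is w.h.p. at most

$$2ApL^2e^{-L^{1/4}/8}+2e^{-L^2/32}+2e^{-L^{1/4}/(32p)}+o(1).$$

For small $p$ this is less than $\beta=p/L^2$.

Apply Lemma 7 with $\kappa'=\kappa-r$. Since $24\omega(\beta)=O(\sqrt{p/L})\le r/2$, we reach a state $z$ whose margins are all at least $\gamma=r/2$. Its distance from $s$ is at most $\#D+2\beta N\le2pN$ w.h.p. ∎

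*Proof of Theorem 2.* Fix a valid $p$ and put $\gamma_0=\gamma(p)$, which does not depend on $\kappa$. If $\kappa+\gamma_0>\kappa_\star$, Theorem 1(b) finds a fixed point for self-coupling $\kappa+\gamma_0$. The construction above raises all its margins to at least $\gamma_0$. It uses one product with $J^\top$ and $O(\log N)$ products with $J$. The result is a fixed point for self-coupling $\kappa$. ∎

### 6.3 Understanding the Structure of the Cluster

*Proof of Theorem 3(c).* We have $|h(z)-h(s)|\le6\sqrt{2p}$, so only $O(p)N$ fields move by more than $1/16$. For small $p$, the set

$$U_z=\{j:|h_j(z)|\le\kappa-\gamma\}$$

therefore contains at least $N/20$ neurons of $U$.

Put $\epsilon=48\omega(4\rho)/\gamma$, and take $\rho\le1/40$ small enough that $\epsilon\le1/12$. Let $n=\lfloor\rho N/(1+\epsilon)\rfloor$.

For each $D\subset U_z$ of size $n$, we build a path from $s^0=z$. Write $\ell_k$ for the least margin in $s^k$.

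- If $\ell_k<\gamma/2$, flip a neuron attaining it. Call this a *repair*.
- Otherwise, flip a neuron $j\in D$ that has never been flipped and has $|h_j(s^k)|\le\kappa-\gamma/2$. Call this a *drive*.
- Stop when neither is possible.

**Step 1: repairs are few.** A drive is always a neuron's first flip, so the repairs form a regular set. Each repair satisfies $\sigma_kh_{i_k}(s^{k-1})>\kappa-\gamma/2$.

The sign $\sigma$ of the first repair of neuron $i$ satisfies $\sigma h_i(z)\le\kappa-\gamma$. Indeed, either $\sigma=-z_i$, or the neuron was driven and belongs to $U_z$. By alternation, the repairs contribute on average at least $\gamma/2$ each to the sum in Lemma 6.

Among the first $2n$ steps there are therefore at most $48n\omega(2n/N)/\gamma\le\epsilon n$ repairs. There are at most $n$ drives, so the path stops within $(1+\epsilon)n\le\rho N$ steps.

At the end, each unflipped neuron of $D$ has seen its field change by more than $\gamma/2$. By (3), there are at most $\epsilon n$ of them. The endpoint thus differs in at most $2\epsilon n$ positions from the state obtained by flipping exactly $D$.

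**Step 2: every state on the path is a fixed point.** Fix a time $k^*$ with $\ell_{k^*}<\gamma/2$. For $0\le\theta\le\gamma/2$, let $k(\theta)$ be the last time up to $k^*$ at which the least margin is at least $\theta$. Put $a(\theta)=k^*-k(\theta)$.

Suppose $a=a(\theta)\ge1$, and write $k=k(\theta)$. Apply Lemma 6 to the path from $s^k$ to $s^{k^*+1}$, with $K$ consisting of all steps but the first. These steps are repairs, and the one leaving $s^l$ has signed field $\kappa-\ell_l$.

The first sign $\sigma$ of any neuron $i$ in $K$ satisfies $\sigma h_i(s^k)\le\kappa-\theta$. For the neuron flipped in the omitted step, this follows from the rule that selected it. For all others it follows from $\ell_k\ge\theta$. Hence

$$\sum_{k<l\le k^*}(\theta-\ell_l)\le24a\,\omega(2a/N).$$

All terms are positive. For $\theta'<\theta$, the last $a(\theta')$ of them exceed $\theta-\theta'$. Lowering the level by $48\omega(2a/N)$ therefore reduces $a$ by at least half.

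Start from $\theta=\gamma/2$, where $a\le2n$, and repeat. By (2), we reach $a=0$ after a total decrease of at most $288\omega(4\rho)=6\epsilon\gamma\le\gamma/2$. Thus $\ell_{k^*}\ge0$.

**Step 3: counting.** All endpoints lie in the cluster of $z$, within $\rho N$ flips. There are at least $(N/(20n))^n$ choices of $D$. By Step 1, each endpoint arises from at most $(eN/(2\epsilon n))^{2\epsilon n}$ of them. The logarithm of the number of endpoints is at least

$$n\log\frac N{20n}-2\epsilon n\log\frac{eN}{2\epsilon n}=(1-o_\rho(1))\,N\rho\log(1/\rho),$$

because $\epsilon\to0$ as $\rho\to0$. ∎

## 7 Conclusion

### 7.1 Summary and Limitations

We have characterized exactly when a random asymmetric network can reach a fixed point without weight transport. One transposed product succeeds strictly below this threshold, so an interval of self-couplings separates efficient computation from neural relaxation. Every state at which a forward procedure settles within its budget lies next to a dense connected cluster.

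Several questions remain open. The number $\kappa_\star$ is the threshold of the best forward procedure, and only a lower bound for the plain dynamics. The bounds $1/4$, $3/2$ and $128$ are not optimized, and the proved width $\gamma_0$ of the liquid phase is very small. The failure of the dynamics is proved for $o(N/\log N)$ sweeps, although we expect it to last exponentially long. We do not derive the replica estimate $0.1$ for the onset of dense regions, or prove hardness below it.

### 7.2 Future Directions

The first task is to evaluate $\kappa_\star$ and compare it with the observed threshold of the plain dynamics. A second is to include input fields and layered architectures in the Brownian problem. Finally, the plasticity rule of [1] correlates the synapses with previously visited states. It would be valuable to know whether learning can in this way supply the advantage that the transpose provides here.
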